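# MUST WORST CASES ALIGN? DIMENSION-FREE RISK FROM SQUARED-DETERMINANT SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Squaring the determinant in volume sampling gives unweighted least squares a dimension-free risk bound. Fix a full-rank $m\times d$ design with maximum leverage $\ell$, and any response. Draw $s\ge2d$ rows with probability proportional to $\det(X_S^\top X_S)^2$ and fit ordinary least squares. We prove that the expected loss is at most $1+\kappa+\kappa^2$ times the optimum, where $\kappa=\ell(m-s)/(s-2d+1)$. For $\ell+\epsilon\le1/2$, a factor $1+\epsilon$ therefore needs at most $\lceil(1+3\epsilon)m\ell/(\ell+\epsilon)\rceil$ rows. As $\epsilon\to0$, the leading constant is worst-case optimal for unweighted fits under any response-independent subset law. Every exponent in $[0,2)$ needs $\Omega(d\log d)$ rows on some equal-leverage designs. The fit can be biased, and we show that no exactly unbiased fixed-size law satisfies such a bound on all designs. The proof rests on an exact identity: the error has the same first two moments as a minimum-norm interpolant on a random set of at most $d$ rows. For $s\ge2d+4m\ell$, this identity also gives a nuclear-norm approximation of the error matrix and a polynomial-time approximate sampler.

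## 1 INTRODUCTION

The simplest way to subsample a regression problem is to keep some rows and run ordinary least squares (OLS), with no weights. Ordinary volume sampling chooses the rows with probability proportional to their Gram determinant. The resulting fit is unbiased. Anonymous (2026) bound its variance in each direction and determine when one residual reaches that bound in all directions at once. When the worst cases align in this way, the excess loss is $d$ times the directional bound. Does the factor $d$ come from the unweighted fit, or from the sampler?

It comes from the sampler. By Cramer's rule, the squared error of a subset fit is a fraction whose denominator is the *square* of the Gram determinant. We use that square as the sampling weight. The expected error then has an exact dual description, and the dual is easy to bound. The total error over all directions is, to first order, no larger than the worst error in one direction.

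Our contributions are:

(i) **A whole-query ceiling.** For every full-rank design and $s\ge2d$, the relative excess loss is at most $\kappa+\kappa^2$. On equal-leverage designs with $\ell+\epsilon\le1/2$, unweighted OLS on at most $\lceil d/\epsilon+3d\rceil$ rows achieves a factor $1+\epsilon$ (Results 1–2).

(ii) **An exact representation.** The first two error moments equal those of an underdetermined interpolation problem. For $s\ge2d-1+2m\ell$, this gives two-sided estimates for all queries together (Results 3–6).

(iii) **Sharpness.** In the worst case, the leading sample size cannot be reduced, the exponent cannot be lowered, and the bias cannot be removed (Results 7–9).

(iv) **Sampling.** For $s\ge2d-1+4m\ell$, the law can be sampled to any pointwise relative accuracy in expected polynomial time (Theorem 10).

**Relation to prior work.** Ordinary volume sampling has exact formulas for the mean fit and, in general position, the mean inverse Gram matrix (Avron & Boutsidis, 2013; Dereziński & Warmuth, 2018). Its covariance ceiling and contact geometry are studied by Anonymous (2026) and Rhee et al. (2026). For $\ell<1/2$, the leverage certificate of Anonymous (2026) guarantees loss factor $1+\epsilon$ with $O(m\ell d/\epsilon)$ rows.

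Rescaled volume sampling needs $O(d\log d+d/\epsilon)$ rows (Dereziński et al., 2022). Barrier methods remove the logarithm, but use variable weights even on equal-leverage designs (Chen & Price, 2019; Chkifa & Dolbeault, 2023). The closest unweighted result is that of Dolbeault & Cohen (2022), whose weights are constant on such designs. They obtain an unspecified constant loss factor from $O(d)$ points, using the Kadison–Singer theorem of Marcus et al. (2015). We know of no earlier result that gives an unweighted fit the factor $1+\epsilon$ from $O(m\ell/\epsilon)$ rows. Appendix F credits the ideas used in the proofs.

## 2 SETTING AND THE WHOLE-QUERY CEILING

Let $X\in\mathbb R^{m\times d}$ have full column rank, and fix $y\in\mathbb R^m$. Put $G=X^\top X$, $w^*=G^{-1}X^\top y$, and $L^*=\|y-Xw^*\|_2^2$. The whitened design $A=XG^{-1/2}$ has rows $a_i^\top$ and leverages $\ell_i=\|a_i\|_2^2$. Let $\ell=\max_i\ell_i$, so that $d\le m\ell\le m$.

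For $S\subseteq[m]$, put $K_S=A_S^\top A_S$. If $K_S$ is invertible, let $w_S$ be the unweighted OLS fit on $S$. For $p\ge0$, the *exponent-$p$ law* is

$$
\mathbb P^{(p)}_s(S)\ \propto\ \det(X_S^\top X_S)^p,\qquad |S|=s,\quad \operatorname{rank}X_S=d. \tag{1}
$$

Ordinary volume sampling is $p=1$. We call $p=2$ *squared-determinant sampling*. Expectations refer to $p=2$ unless another law is named.

If $L^*=0$, every such fit equals $w^*$. Otherwise let $z=(y-Xw^*)/\sqrt{L^*}$, a unit vector with $A^\top z=0$, and define

$$
v_S=\frac{G^{1/2}(w_S-w^*)}{\sqrt{L^*}}=K_S^{-1}A_S^\top z_S,\qquad Q_s=\mathbb E[v_Sv_S^\top].
$$

For query features $Z$, put $\Xi=G^{-1/2}Z^\top ZG^{-1/2}$. Then

$$
\mathbb E\|Z(w_S-w^*)\|_2^2=L^*\operatorname{tr}(\Xi Q_s),\qquad
\mathbb E\|Xw_S-y\|_2^2=L^*(1+\operatorname{tr}Q_s). \tag{2}
$$

Neither identity needs unbiasedness. For $2d\le s<m$, set

$$
k=m-s,\qquad h=s-2d+1,\qquad \theta=\frac kh,\qquad \kappa=\theta\ell,\qquad \bar\kappa=\frac{m\ell}{h}\ge\kappa .
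$$

**Theorem 1 (Whole-query ceiling).** *For every full-column-rank $X$, every $y$, and $2d\le s<m$,*

$$
\boxed{\ \mathbb E\|Xw_S-y\|_2^2\le(1+\kappa+\kappa^2)\,L^*.\ } \tag{3}
$$

*The bias satisfies $\|X(\mathbb Ew_S-w^*)\|_2^2\le\kappa^2L^*$.*

Repeated rows, rank-critical rows, and singular subsets are all allowed. The bound is useful even without small leverage. If $m\ge8d$ and $s\ge m/2$, then $\kappa\le2$, so the expected loss is at most $7L^*$ on every design.

**Corollary 2 (Sufficient size).** *Let $\epsilon>0$ and $\ell+\epsilon\le1/2$. The expected loss is at most $(1+\epsilon)L^*$ for every response when*

$$
s=\min\left\{m,\ \left\lceil(1+3\epsilon)\frac{m\ell}{\ell+\epsilon}\right\rceil\right\}. \tag{4}
$$

Both statements are proved in Appendix B.

## 3 THE OVERLAP REPRESENTATION

For $U\subseteq[m]$, let $\Delta_U=\det(A_UA_U^\top)$, with $\Delta_\varnothing=1$. Call $U$ *independent* if $\Delta_U>0$. Such a set has at most $d$ rows, and the minimum-norm interpolant of the residual on it is

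$$
u_U=A_U^\top(A_UA_U^\top)^{-1}z_U,\qquad u_\varnothing=0 .
$$

Define the *overlap law* by

$$
\pi(U)=\frac{\omega_{|U|}\Delta_U^2}{\mathcal Z},\qquad
\omega_j=\binom{m-2d}{k-j},\qquad \mathcal Z=\sum_U\omega_{|U|}\Delta_U^2, \tag{5}
$$

where $\omega_j=0$ for $j>k$.

**Theorem 3 (Exact moment representation).** *For every full-column-rank $X$, $L^*>0$, and $2d\le s<m$, one has $\sum_{|S|=s}\det(K_S)^2=\mathcal Z$ and*

$$
\boxed{\ \mathbb E\,v_S=\mathbb E_\pi u_U,\qquad \mathbb E[v_Sv_S^\top]=\mathbb E_\pi[u_Uu_U^\top].\ } \tag{6}
$$

A squared determinant counts pairs of bases inside $S$. The set $U$ records rows that the two bases share. Appendix A gives the proof.

**Why the ceiling has no dimension factor.** Let $P_{ii}\le\ell$ be the squared distance from $a_i$ to the span of the rows in $U$. Inserting $i$ multiplies $\Delta_U^2$ by $P_{ii}^2$. In the interpolant, $z_i$ multiplies a vector whose denominator is only $P_{ii}$. The weight absorbs this denominator, and summing over insertions gives

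$$
\operatorname{tr}Q_s=\mathbb E_\pi\Big[\theta_{|U|}\sum_iP_{ii}\,z_i\,(z_i-a_i^\top u_U)\Big],
\qquad \theta_j=\frac{(k-j)_+}{h+j}\le\theta. \tag{7}
$$

Cauchy–Schwarz bounds the right side by $\kappa\sqrt{1+\operatorname{tr}Q_s}$. No estimate of a smallest eigenvalue is needed, so no logarithm enters.

The same counting controls a second inverse moment.

**Proposition 4 (Second inverse moment).** *For every full-column-rank $X$ and $2d\le s<m$,*

$$
\mathbb E[K_S^{-2}]\preceq\frac{(m-2d+2)(m-2d+1)}{(s-2d+2)(s-2d+1)}\,I_d .
$$

## 4 QUANTITATIVE RISK GEOMETRY

Theorem 1 is uniform over responses. For a given response, the whole error matrix is close to the sandwich matrix of White (1980). Write $\|\cdot\|_*$ for the nuclear norm.

**Theorem 5 (All-query approximation).** *Suppose $L^*>0$, $2d\le s<m$, and $\bar\kappa\le1/2$. Then*

$$
\boxed{\ \Big\|Q_s-\theta\sum_iz_i^2a_ia_i^\top\Big\|_*\le11\,\kappa\bar\kappa .\ } \tag{8}
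$$

Thus $\operatorname{tr}(\Xi Q_s)$ differs from $\theta\sum_iz_i^2a_i^\top\Xi a_i$ by at most $11\kappa\bar\kappa\|\Xi\|_{\rm op}$, for every query. The residual may be concentrated on a few rows.

**Corollary 6 (Worst cases do not accumulate).** *Fix a design and a size $2d\le s<m$ with $\bar\kappa\le1/2$. With maxima over unit residuals,*

$$
\kappa(1-12\bar\kappa)\ \le\ \max_z\lambda_{\max}(Q_s)\ \le\ \max_z\operatorname{tr}Q_s\ \le\ \kappa(1+\kappa).
$$

As $\bar\kappa\to0$, one direction accounts for almost all of the worst-case excess loss. Appendix C proves both results.

## 5 SHARPNESS

The proofs for this section are in Appendix D.

### 5.1 The sample size

**Theorem 7 (Lower bound for every subset law).** *Let $d\ge1$ and $N\ge H\ge2$ be integers. Put $m=d(H+N)$ and $\ell=1/(2H)$. There is an $m\times d$ design with maximum leverage $\ell$ and the following property. Let $0<\epsilon<1$. If a response-independent law on full-rank subsets gives unweighted OLS an expected loss at most $(1+\epsilon)L^*$ for every response, then*

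$$
\mathbb E|S|\ge(1-4\sqrt\epsilon)\,\frac{m\ell}{\ell+\epsilon}. \tag{9}
$$

The ratio $m\ell/d$ in this family takes every rational value at least one. Hence (4) has the correct leading constant, leverage dependence, and finite-population correction.

### 5.2 The exponent

**Theorem 8 (Smaller exponents fail).** *Let $d\ge3$, let $m$ be a multiple of $d+1$, and let $d\le s\le m/4$. Put $\lambda=s/(d+1)$. There are a design with all leverages $d/m$ and a response such that, under the exponent-$p$ law for any $p\ge0$,*

$$
\operatorname{tr}Q_s\ge\frac{d}{1+2(2\lambda)^pe^{2\lambda}(d+1)^{p-1}}. \tag{10}
$$

Fix $p<2$ and $c<1-p/2$. The right side tends to infinity with $d$ whenever $s\le c\,d\log d$. So two is the smallest exponent that gives bounded risk from $O(d)$ rows on all equal-leverage designs.

### 5.3 The bias

**Proposition 9 (Unbiasedness forces alignment).** *For all $d<s<m$, there are a design and a response with $L^*>0$ such that every law on full-rank $s$-subsets with $\mathbb Ew_S=w^*$ has*

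$$
\operatorname{tr}Q_s\ge(d-1)\frac{m-s}{m-d}.
$$

For $s=m/2\ge4d$, every unbiased law on this instance has relative excess loss at least $(d-1)/2$. Squared-determinant sampling has at most $6$.

## 6 SAMPLING

The overlap law also gives an algorithm. It reads only the design. As in Section 3, $P_{ii}$ is the squared distance from $a_i$ to the span of the current set.

1. Start from $U=\varnothing$ and run a continuous-time chain for time $t$. Each member of $U$ is deleted at rate one. Row $i$ is inserted at rate $\theta_{|U|}P_{ii}^2$.
2. Complete $U$ to a basis twice, independently. In each completion, add rows one at a time with probabilities proportional to $P_{ii}$. Call the bases $T$ and $T'$.
3. Add uniformly chosen rows to $T\cup T'$ until it has size $s$.

**Theorem 10 (Polynomial-time sampling).** *Suppose $2d\le s<m$, $\bar\kappa\le1/4$, and $0<\delta<1$. Take $t=\frac{16}{7}\{\kappa d+\log(2d/\delta)\}$. Every $S$ is returned with probability between $(1-\delta)\mathbb P_s^{(2)}(S)$ and $(1+\delta)\mathbb P_s^{(2)}(S)$. The expected cost is $O\big(md^3(d+\log(1/\delta))\big)$ real-arithmetic operations.*

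The guarantee is pointwise, so the algorithm's relative excess loss is at most $(1+\delta)(\kappa+\kappa^2)$. Appendix E gives the proof.

**Conclusion.** Alignment of worst cases is unavoidable on some designs for exactly unbiased unweighted OLS. It disappears when the sampling determinant is squared. For $s\ge2d$, the resulting fit has a dimension-free loss bound, and its worst-case sample size is optimal to leading order as $\epsilon\to0$. These bounds concern expected error. We do not treat $s<2d$ or give upper bounds for exponents above two. It remains open whether an exactly unbiased unweighted fit can avoid the logarithm on all equal-leverage designs.

## A PROOF OF THE OVERLAP REPRESENTATION

### A.1 Sums over contained and containing bases

Let $C\in\mathbb R^{m\times d}$ satisfy $A^\top C=I_d$. For $d$-sets $T$, put $f(T)=\det(A_T)\det(C_T)$. Then

$$
\sum_{T\subseteq S}f(T)=\det(A_S^\top C_S),\qquad
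\sum_{T\supseteq U}f(T)=\det(C_UA_U^\top). \tag{11}
$$

The first identity is Cauchy–Binet. For the second, let $\Lambda=\operatorname{diag}(x_1,\dots,x_m)$. Cauchy–Binet and Sylvester's identity give

$$
\sum_Tf(T)\prod_{i\in T}(1+x_i)=\det(I_d+A^\top\Lambda C)=\det(I_m+\Lambda CA^\top).
$$

Compare the coefficients of $\prod_{i\in U}x_i$.

The number of $s$-sets containing two given $d$-sets $T,T'$ is, by Vandermonde's identity,

$$
\binom{m-|T\cup T'|}{k}=\binom{m-2d+|T\cap T'|}{k}=\sum_{U\subseteq T\cap T'}\omega_{|U|}. \tag{12}
$$

Multiply by $f(T)f(T')$, sum over $T,T'$, and apply (11). This yields

$$
\sum_{|S|=s}\det(A_S^\top C_S)^2=\sum_U\omega_{|U|}\det(C_UA_U^\top)^2 . \tag{13}
$$

### A.2 Proof of Theorem 3

Fix $g\in\mathbb R^d$ and take $C=A+tzg^\top$. Then $A^\top C=I_d$, because $A^\top z=0$. A rank-deficient $S$ contributes zero to the left side of (13). A dependent $U$ contributes zero to the right side. For the remaining sets, the matrix determinant lemma gives

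$$
\det(A_S^\top C_S)=\det(K_S)(1+t\,g^\top v_S),\qquad
\det(C_UA_U^\top)=\Delta_U(1+t\,g^\top u_U).
$$

The constant terms in (13) identify the normalizer. The coefficients of $t$ and $t^2$, for all $g$, give (6). ∎

### A.3 Proof of Proposition 4

For a unit vector $g$, the number $g^\top\operatorname{adj}(K)g$ is the determinant of $K$ compressed to $g^\perp$. Apply (11) in dimension $d-1$, with both matrices equal to the restriction of $A$ to $g^\perp$. With $R$ ranging over $(d-1)$-sets, and $g$ arbitrary, we get

$$
\sum_{R\subseteq S}\operatorname{adj}K_R=\operatorname{adj}K_S,\qquad
\sum_{R\supseteq U}\operatorname{adj}K_R=\Delta_U(I_d-\Pi_U).
$$

Here $\Pi_U$ projects onto the span of the rows in $U$. We used $\det(A_U(I_d-gg^\top)A_U^\top)=\Delta_U(1-g^\top\Pi_Ug)$. Repeating (12) with $d-1$ in place of $d$ gives

$$
\sum_{|S|=s}(\operatorname{adj}K_S)^2=\sum_U\binom{m-2d+2}{k-|U|}\Delta_U^2\,(I_d-\Pi_U).
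$$

Dropping singular sets shows that the left side dominates $\mathcal Z\,\mathbb E[K_S^{-2}]$. For $0\le j\le k$,

$$
\binom{m-2d+2}{k-j}=\omega_j\,\frac{(m-2d+2)(m-2d+1)}{(h+j+1)(h+j)} .
$$

The fraction is largest at $j=0$, and $I_d-\Pi_U\preceq I_d$. ∎

## B INSERTION IDENTITIES AND THE CEILING

For independent $U$, define

$$
b_i=(I_d-\Pi_U)a_i,\qquad P=A(I_d-\Pi_U)A^\top,\qquad D=\operatorname{diag}(P_{ii}),\qquad r=z-Au_U .
$$

These objects depend on $U$. The matrix $P$ is an orthogonal projector of rank $d-|U|$, and $P_{ii}=\|b_i\|_2^2\le\ell_i$. For $i\in U$, both $r_i$ and row $i$ of $P$ vanish. Since $A^\top z=0$, we have $\|r\|_2^2=1+\|u_U\|_2^2$.

Write $U+i=U\cup\{i\}$. If $P_{ii}>0$, then

$$
\Delta_{U+i}=\Delta_UP_{ii},\qquad u_{U+i}=u_U+\frac{r_i}{P_{ii}}\,b_i,\qquad
\pi(U+i)=\pi(U)\,\theta_{|U|}P_{ii}^2 . \tag{14}
$$

The first formula is a Schur complement. The vector in the second lies in the row span and interpolates on $U+i$. The third uses $\omega_{j+1}=\theta_j\omega_j$. We also record

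$$
0\le\theta_j-\theta_{j+1}\le\frac{k+h}{(h+j)(h+j+1)}\le\frac m{h^2}. \tag{15}
$$

**Lemma 11 (Insertion identity).** *For every function $F$ from independent sets to $\mathbb R^d$,*

$$
\mathbb E_\pi\langle u_U,F(U)\rangle
=\mathbb E_\pi\Big[\theta_{|U|}\sum_{i:\,P_{ii}>0}z_iP_{ii}\,\langle b_i,F(U+i)\rangle\Big]. \tag{16}
$$

*Moreover, $\mathbb E_\pi|U|\le\kappa d$.*

*Proof.* For independent $V$, the vector $u_V$ is the sum over $i\in V$ of $z_i$ times column $i$ of the pseudoinverse $A_V^+$. That column is $b_i/P_{ii}$, evaluated at $U=V\setminus\{i\}$. Indeed, this vector lies in the row span of $A_V$, is orthogonal to the other rows, and has inner product one with $a_i$. Reindex the pairs $(V,i)$ by $(U,i)$ and use (14). This proves (16). The same reindexing gives $\mathbb E_\pi|U|=\mathbb E_\pi[\theta_{|U|}\sum_iP_{ii}^2]\le\theta\ell d$. ∎

*Proof of Theorem 1.* Assume $L^*>0$, and put $\mathcal R=\operatorname{tr}Q_s=\mathbb E_\pi\|u_U\|_2^2$. Since $b_i\perp u_U$, (14) gives $\langle b_i,u_{U+i}\rangle=r_i$. Taking $F(U)=u_U$ in (16) proves (7). Hence

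$$
\mathcal R\le\theta\ell\,\mathbb E_\pi\big[\|z\|_2\|r\|_2\big]\le\kappa\sqrt{1+\mathcal R}.
$$

Solving the quadratic inequality gives $\mathcal R\le\kappa^2/2+\kappa\sqrt{1+\kappa^2/4}\le\kappa+\kappa^2$. Now (2) gives (3). Taking $F$ constant in (16) gives

$$
\mathbb Ev_S=\mathbb E_\pi\big[\theta_{|U|}(I_d-\Pi_U)A^\top Dz\big],
$$

whose norm is at most $\kappa$. ∎

*Proof of Corollary 2.* The case $s=m$ is trivial. Otherwise $s\ge2m\ell\ge2d$. Put $\epsilon'=\epsilon/(1+\epsilon)$. The condition $\kappa\le\epsilon'$ is equivalent to $s\ge\{m\ell+\epsilon'(2d-1)\}/(\ell+\epsilon')$. Since $d\le m\ell$, this threshold is at most

$$
\frac{m\ell(1+2\epsilon')}{\ell+\epsilon'}=\frac{m\ell(1+3\epsilon)}{\ell(1+\epsilon)+\epsilon}\le s .
$$

Finally, $\epsilon'+\epsilon'^2\le\epsilon$. ∎

## C THE ALL-QUERY APPROXIMATION

### C.1 An exact two-insertion formula

For any $V\subseteq[m]$, let $c^V\in\mathbb R^m$ equal $\operatorname{adj}(A_VA_V^\top)z_V$ on $V$ and zero elsewhere. For independent $V$, we have $A^\top c^V=\Delta_Vu_V$. For dependent $V$, we have $A^\top c^V=0$, because $\operatorname{adj}(B)B\operatorname{adj}(B)=0$ for singular $B$. Theorem 3 therefore gives

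$$
Q_s=\mathcal Z^{-1}\sum_V\omega_{|V|}\,A^\top c^V(c^V)^\top A . \tag{17}
$$

For $i\in V$, the entry $c_i^V$ is the determinant of $A_VA_V^\top$ with column $i$ replaced by $z_V$. It vanishes if $V\setminus\{i\}$ is dependent. For independent $U$ and distinct $i,j\notin U$, Schur complementation on $U$ gives

$$
c_i^{U+i}=\Delta_Ur_i,\qquad c_i^{U+i+j}=\Delta_U(P_{jj}r_i-P_{ij}r_j).
$$

Define

$$
B_{ij}=(P_{jj}r_i-P_{ij}r_j)(P_{ii}r_j-P_{ij}r_i).
$$

This vanishes when $i=j$ or when either index lies in $U$. In (17), reindex the diagonal entries of $c^V(c^V)^\top$ by $V=U+i$, and the other entries by $V=U+i+j$. We obtain

$$
Q_s=\mathbb E_\pi\Big[\theta_{|U|}\sum_ir_i^2a_ia_i^\top\Big]
+\mathbb E_\pi\big[\theta_{|U|}\theta_{|U|+1}A^\top BA\big]. \tag{18}
$$

### C.2 Proof of Theorem 5

With $\Lambda=\operatorname{diag}(r)$ and $\circ$ the entrywise product,

$$
B=Drr^\top D+\Lambda(P\circ P)\Lambda-\Lambda^2PD-DP\Lambda^2 .
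$$

The first two matrices are positive semidefinite, and each has trace $\sum_iP_{ii}^2r_i^2\le\ell^2\|r\|_2^2$. For the third, let $e_i$ be the $i$th coordinate vector and write

$$
A^\top\Lambda^2PDA=\sum_ir_i^2\,a_i\,(A^\top DPe_i)^\top .
$$

Both $\|a_i\|_2$ and $\|Pe_i\|_2$ are at most $\sqrt\ell$. So this matrix and its transpose each have nuclear norm at most $\ell^2\|r\|_2^2$. The second term of (18) thus has nuclear norm at most $4\kappa^2(1+\mathcal R)$.

For the first term, put $\bar u=\mathbb E_\pi[\theta_{|U|}u_U]$. Then

$$
\mathbb E_\pi[\theta_{|U|}r_i^2]-\theta z_i^2
=-(\theta-\mathbb E_\pi\theta_{|U|})z_i^2-2z_ia_i^\top\bar u+\mathbb E_\pi[\theta_{|U|}(a_i^\top u_U)^2].
$$

Multiply by $\|a_ia_i^\top\|_*\le\ell$ and sum absolute values over $i$. The three parts are bounded as follows.

- By (15) and Lemma 11, the first is at most $\ell(m/h^2)\kappa d\le\kappa\bar\kappa^2$.
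- Applying (16) to $F(U)=\theta_{|U|}g$, for unit $g$, gives $\|\bar u\|_2\le\theta\kappa$. The second is at most $2\ell\|\bar u\|_2\le2\kappa^2$.
- The third is at most $\kappa\mathcal R$.

For $\bar\kappa\le1/2$, Theorem 1 gives $\mathcal R\le3\kappa/2\le3/4$. The total is at most $\frac12\kappa\bar\kappa+(2+\frac32+7)\kappa^2\le11\kappa\bar\kappa$. ∎

### C.3 Proof of Corollary 6

Only the lower bound remains. Note that $\ell\le\bar\kappa<1$, since $h\le m$. Choose $i$ with $\ell_i=\ell$ and put $z=(e_i-Aa_i)/\sqrt{1-\ell}$. This is a unit residual with $z_i^2=1-\ell$. By (8),

$$
\lambda_{\max}(Q_s)\ge\theta\ell(1-\ell)-11\kappa\bar\kappa\ge\kappa(1-12\bar\kappa).\qquad∎
$$

## D LOWER-BOUND CONSTRUCTIONS

### D.1 Proof of Theorem 7

Take $d$ columns with disjoint supports. Each column has $H$ entries $(2H)^{-1/2}$, called heavy, and $N$ entries $(2N)^{-1/2}$, called light. The columns are orthonormal, and the maximum leverage is $\ell$.

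Fix one column. Let $\xi$ and $\eta$ be the selected fractions of its heavy and light rows. Its selected Gram value is $(\xi+\eta)/2>0$. Put

$$
\tau=\frac{\xi-\eta}{\xi+\eta},\qquad J=\frac{4\xi}{(\xi+\eta)^2},\qquad \phi=\frac{H\xi+N\eta}{H+N}.
$$

First take the unit residual obtained from this column by negating its light entries. The fitted error is $\tau$. Hence $\mathbb E\tau^2\le\epsilon$.

Next average over an orthonormal basis of the sum-zero vectors on the heavy rows. The average of $(\sum_{i\in S}z_i)^2$ is $H\xi(1-\xi)/(H-1)\ge\xi(1-\xi)$. Therefore

$$
\epsilon\ge\mathbb E\frac{4\ell\,\xi(1-\xi)}{(\xi+\eta)^2}
=\ell\{\mathbb EJ-\mathbb E(1+\tau)^2\}\ge\ell\{\mathbb EJ-(1+\sqrt\epsilon)^2\}.
$$

Since $\phi\ge\min(\xi,\eta)$, we have $J\phi\ge(1+\tau)(1-|\tau|)\ge(1-|\tau|)^2$. Cauchy–Schwarz gives $\mathbb EJ\cdot\mathbb E\phi\ge(1-\sqrt\epsilon)^2$. Combining these bounds,

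$$
\mathbb E\phi\ge\frac{\ell(1-\sqrt\epsilon)^2}{\epsilon+\ell(1+\sqrt\epsilon)^2}
\ge\Big(\frac{1-\sqrt\epsilon}{1+\sqrt\epsilon}\Big)^2\frac{\ell}{\ell+\epsilon}
\ge(1-4\sqrt\epsilon)\frac{\ell}{\ell+\epsilon}.
$$

Multiply by $H+N$ and sum over the columns. ∎

### D.2 Proof of Theorem 8

Write $m=(d+1)n$. Repeat each of the rows $e_1^\top,\dots,e_d^\top,\mathbf 1^\top$ exactly $n$ times. Give the first $d$ classes response $1$ and the last class response $-1$. Then $G=n(I_d+\mathbf 1\mathbf 1^\top)$, all leverages equal $d/m$, $w^*=0$, and $L^*=m$.

If $S$ contains $n_c$ rows of class $c$, Cauchy–Binet gives

$$
\det(X_S^\top X_S)=\sum_c\prod_{c'\ne c}n_{c'} .
$$

A full-rank subset misses at most one class. Let $\Omega_0$ and $\Omega_1$ contain the $s$-subsets missing no class and one class. Let $W_0$ and $W_1$ be their total weights under $W(S)=\det(X_S^\top X_S)^p$.

On $\Omega_1$, the fit interpolates the $d$ classes present. Its residual on the missing class has magnitude $d+1$. Its loss is $(d+1)L^*$, so $\|v_S\|_2^2=d$.

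We compare the two weights by switching rows. Take $S\in\Omega_0$ and a class $c$ with $n_c=j$. Replace those $j$ rows by any $j$ rows outside both $S$ and class $c$. At least $M=m-n-s\ge m/2$ rows are available. The new set $S'$ lies in $\Omega_1$, and

$$
\det(X_{S'}^\top X_{S'})\ge\prod_{c'\ne c}n_{c'}\ge\frac{\det(X_S^\top X_S)}{j(d+1)} .
$$

For fixed $j$, each $S'$ arises from at most $\binom sj\binom nj$ switches. Let $N_j(S)$ count the classes with exactly $j$ selected rows. Since $s\le M$,

$$
\sum_{S\in\Omega_0}W(S)N_j(S)
\le\{j(d+1)\}^p\,\frac{\binom sj\binom nj}{\binom Mj}\,W_1
\le\{j(d+1)\}^p\,\frac{(2\lambda)^j}{j!}\,W_1 .
$$

At least half the classes have at most $2\lambda$ selected rows. Summing over $1\le j\le2\lambda$ gives

$$
\tfrac12(d+1)W_0\le\{2\lambda(d+1)\}^pe^{2\lambda}W_1 .
$$

Now $\operatorname{tr}Q_s\ge dW_1/(W_0+W_1)$ proves (10). ∎

### D.3 Proof of Proposition 9

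Use the rows $e_1^\top,\dots,e_d^\top$ with response $1$. Add $m-d$ copies of $\mathbf 1^\top/\sqrt{m-d}$ with response $-1/\sqrt{m-d}$. Then $w^*=0$ and $L^*=d+1$. Put $\beta=(s-d)/(m-d)$.

A full-rank $s$-subset omits at most one coordinate row. If it omits none, the normal equations give $w_S=\gamma\mathbf 1$ with $\gamma=(1-\beta)/(1+d\beta)$. If it omits $e_j^\top$, then $w_S=\mathbf 1-(d+1)e_j$ and $\|v_S\|_2^2=d$.

Let $q_j$ be the probability of omitting $e_j^\top$, and let $q=\sum_jq_j$. Unbiasedness requires

$$
(1-q)\gamma+q-(d+1)q_j=0\qquad(j=1,\dots,d).
$$

Summing over $j$ gives $q=d\gamma/(1+d\gamma)=d(1-\beta)/(d+1)$. Hence $\operatorname{tr}Q_s\ge dq\ge(d-1)(1-\beta)$. ∎

## E ANALYSIS OF THE SAMPLER

**Completion and padding.** Put $\mu(T)=\det(A_T)^2$. In Step 2, the normalizing sum is $d-j$ when the current set has $j$ rows. By (14), the product of the chosen values $P_{ii}$ is $\mu(T)/\Delta_U$ in every order. So each basis $T\supseteq U$ has probability $\mu(T)/\Delta_U$.

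If $U$ has law $\pi$, the triple $(U,T,T')$ therefore has probability $\omega_{|U|}\mu(T)\mu(T')/\mathcal Z$ for $U\subseteq T\cap T'$. By (12), summing over $U$ cancels the number of possible paddings. Thus $S$ has probability

$$
\mathcal Z^{-1}\sum_{T,T'\subseteq S}\mu(T)\mu(T')=\det(K_S)^2/\mathcal Z .
$$

It remains to show that Step 1 approximates $\pi$ pointwise.

**Contraction.** Write $\lambda_i(U)=\theta_{|U|}P_{ii}^2$ for the insertion rates. By (14), the chain is reversible for $\pi$. Inserting a row lowers each $P_{ii}$ weakly and lowers their sum by one. For $U$ and $U+j$ in the support, (15) gives

$$
\sum_i|\lambda_i(U)-\lambda_i(U+j)|\le2\theta\ell+\frac{m}{h^2}\,\ell d\le2\kappa+\bar\kappa^2\le\frac9{16}.
$$

The support is closed under taking subsets. Passing through $U\cap U'$ therefore shows that $\sum_i|\lambda_i(U)-\lambda_i(U')|\le\frac9{16}|U\triangle U'|$ for any two supported sets.

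Couple two chains by sharing their deletion clocks and coupling their insertions maximally. Deletions remove disagreements at rate $|U\triangle U'|$. Insertions create them at rate at most $\frac9{16}|U\triangle U'|$. Hence $\mathbb E|U_t\triangle U_t'|\le2d\,e^{-7t/16}$.

**Pointwise accuracy.** Let $p_t$ be the transition kernel. Starting the second chain from $\pi$ gives $|p_t(U,\varnothing)-\pi(\varnothing)|\le2d\,e^{-7t/16}$. Hadamard's inequality and $\omega_j\le\theta^j\omega_0$ give

$$
\pi(\varnothing)^{-1}\le\prod_i(1+\theta\ell_i^2)\le e^{\kappa d}.
$$

By reversibility,

$$
\left|\frac{p_t(\varnothing,U)}{\pi(U)}-1\right|
=\left|\frac{p_t(U,\varnothing)}{\pi(\varnothing)}-1\right|
\le2d\,e^{\kappa d-7t/16}=\delta .
$$

**Cost.** The total insertion rate is at most $\kappa d$, and deletions cannot outnumber insertions. Step 1 thus makes at most $2\kappa dt$ transitions in expectation. Step 2 makes at most $2d$. Recomputing all $P_{ii}$ costs $O(md^2)$ per transition. This proves Theorem 10. ∎

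## F RELATION TO PRIOR WORK

**Sampling laws.** Powers of determinantal weights have been studied as models of adjustable diversity (Mariet et al., 2018). Epperly et al. (2026) use "volume-squared sampling" for the ordinary law, which is $p=1$ in (1). Step 2 of our sampler is the sequential algorithm of Hough et al. (2006), and its mixing analysis follows the path-coupling method of Bubley & Dyer (1997).

**Moment identities.** Expanding the second moment of a determinant according to basis overlaps is a known technique. Durfee et al. (2017) use it to prove concentration of spanning-tree counts. We apply it to a determinant perturbed by the residual and compare coefficients. Dereziński et al. (2020) compute minimum-norm interpolation risks under first-power determinantal designs. Lemma 11 is a finite case of the Georgii–Nguyen–Zessin formula (Nguyen & Zessin, 1979).

**Constructions.** The $d+1$ simplex rows in Appendices D.2 and D.3 are the attaining core of Anonymous (2026), and the simplex example goes back to Dereziński & Warmuth (2018). Dereziński et al. (2018) give a lower bound for ordinary volume sampling using unequal leverages. Theorem 8 uses equal leverages and covers every exponent in $[0,2)$.
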